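\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode,parskip}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathbb K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\opA}{\mathsf A}
\newcommand{\opB}{\mathsf B}
\newcommand{\opF}{\mathsf F}
\newcommand{\opG}{\mathsf G}
\newcommand{\opM}{\mathsf M}
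\newcommand{\opJ}{\mathsf J}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\us}{u^\star}
\DeclareMathOperator{\Zer}{Zer}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\GapOpt}{\operatorname{Gap}_{\mathrm{opt}}}
\newcommand{\GapFeas}{\operatorname{Gap}_{\mathrm{feas}}}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Extrapolation methods for hierarchical variational inequalities\\ with optimal polylogarithmic complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variational inequalities posed over the zeros of a monotone operator in a real Hilbert space. Under a H\"olderian error bound, the known guarantees for regularization methods are polynomial in $1/\eps$. We determine the complexity when the Tikhonov path is also bounded and holomorphic on a half-plane, as a function of the logarithm of its parameter. In this case the dimension-free deterministic oracle complexity of getting within distance $\eps$ of the solution is $\Theta(\log^4(1/\eps))$. It is $\Theta(\log^2(1/\eps))$ if the path is a Puiseux series with a given denominator. The bounds also match in the condition number and in the H\"older exponent. We then prove that such paths exist for every solvable finite-dimensional hierarchy of Lipschitz monotone variational inequalities, of any depth, whose data are built from analytic functions and real powers. For all these problems we obtain parameter-free splitting methods with error $\mathcal O(\exp(-cN^{1/4}))$ after $N$ oracle calls, and $\mathcal O(\exp(-cN^{1/2}))$ for subanalytic data.
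\end{abstract}

\section{Introduction}

When an equilibrium problem has many solutions, a second equilibrium problem may be used to choose among them. Following Cortild, Marschner and Staudigl \cite{CMS}, we model this by
\begin{equation}\label{eq:P}\tag{P}
\text{find } u\in\cS_0=\Zer(\opM)\quad\text{such that}\quad \inner{\opG u,v-u}\ge0\quad\forall v\in\cS_0 .
\end{equation}
Here $\opM$ is maximally monotone on a real Hilbert space $\cH$, and $\opG$ is monotone and Lipschitz continuous. The standard approach is to follow the zeros of $\opM+\beta\opG$ while $\beta$ decreases to $0$. Under an error bound the bias of these points is a power of $\beta$, and the cost of computing them is a power of $1/\beta$. The resulting complexity is polynomial in the inverse accuracy.

We show that for a large class of problems $\beta$ need not become small. It is enough to solve the regularized problem very accurately at many moderate values of $\beta$, and to form a linear combination of the results with explicit signed weights. We also show that no deterministic method does better, up to a constant factor.

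\begin{example}[Degenerate Lower Level]
Let $\cH=\R$, $\opG=\Id$ and $\opM x=|x-1|^{\rho-1}(x-1)+\NC_{[0,2]}(x)$ with a real $\rho>1$. The error $z$ of the regularized solution solves $z^\rho=\beta(1-z)$, so accuracy $\eps$ requires $\beta\approx\eps^\rho$. On the other hand, $z$ is a convergent power series in $\beta^{1/\rho}$. Hence it is a bounded holomorphic function of $\log(1/\beta)$ on a right half-plane, whatever the value of $\rho$.
\end{example}

\begin{example}[Semialgebraic Selection]\label{ex:semi}
The test problems of \cite{CMS} are equilibrium selection in a zero-sum game, least-norm least squares, and least-norm image inpainting with a nuclear norm. All three are semialgebraic. The third has two set-valued operators at the lower level and, as noted there, is outside the rate theory of that paper. Our results cover all three.
\end{example}

\subsection{Contributions}

Suppose first that $\opG$ is strongly monotone. Let $\us$ be the solution of \eqref{eq:P} and let $U(\tau)$ be the zero of $\opM+re^{-\tau}\opG$, for a fixed $r>0$. The error bound used in \cite{CMS} gives $\norm{U(\tau)-\us}=\mathcal O(e^{-\tau/q})$ for some integer $q$. We call the path \emph{H\"older-regular} if, in addition, $U$ is bounded and holomorphic on $\{\operatorname{Re}\tau>0\}$. We call it \emph{Puiseux-regular} if it is moreover a power series in $e^{-\tau/q}$. Let $\chi$ be the condition number of the regularized problem at $\beta=r$. Our results are the following.
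\begin{itemize}
\item \textbf{Exact complexity.} For small $\eps$, the number of oracle calls needed to find a point within distance $\eps$ of $\us$ is
\[
\Theta\big(\chi\,q^2\log^4(1/\eps)\big)\ \text{ for H\"older-regular paths},\qquad
\Theta\big(\chi\,q^2\log^2(1/\eps)\big)\ \text{ for Puiseux-regular paths}
\]
(Theorem \ref{thm:upper} and Corollary \ref{cor:tight}). The optimal method has fixed coefficients and stores a bounded number of vectors. The lower bounds hold for all deterministic methods, and already for semialgebraic instances. In infinite dimension, each method has a single instance that obeys the lower bound at every step, so linear convergence is impossible (Theorem \ref{thm:lower}).
\item \textbf{All tame hierarchies.} Suppose that the data are finite-dimensional and built from analytic functions and real powers, or are analytic with a Fredholm lower level. Then regular paths always exist, even when the upper level is merely monotone and for any finite number of levels. Methods that know no problem constant converge in norm to one specified solution, at rate $\exp(-cN^{1/4})$ in general and at rate $\exp(-cN^{1/2})$ in the subanalytic and Fredholm cases (Theorem \ref{thm:tame}). Both gap functions of \cite{CMS} decay at the same rate in absolute value.
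\item \textbf{Full splitting.} In finite dimension, the same rates hold for any number of set-valued operators at the lower level, without a constraint qualification (Corollary \ref{cor:split}).
\end{itemize}

These results relate to earlier work as follows.
\begin{itemize}
\item For merely monotone $\opG$ and $b\in(0,1)$, the methods of \cite{SY,ACF,DMSS} have optimality gap $\mathcal O(N^{-(1-b)})$ and feasibility gap $\mathcal O(N^{-b})$. The double-loop method of \cite{CMS} has comparable rates for an abstract operator $\opM$, and rates $\tilde{\mathcal O}(1/N)$ for strongly monotone $\opG$. Bo\c t, Chenchene, Csetnek and Hulett \cite{BCCH} obtain the exponents $b$ and $1-b$ for the last-iterate residual and the absolute optimality gap, under a summability condition. Apart from exact regularization, where the path is eventually constant (see \cite{FT}), all general rates for \eqref{eq:P} that we know are polynomial. These works do not assume analyticity or tameness.
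\item For single-level semialgebraic problems, H\"older regularity gives polynomial rates for averaged iterations \cite{BLT}. Nearly linear rates are known for smooth minimization under fourth-order growth \cite{DDJ}.
\item Extrapolating a penalty or regularization path is an old idea \cite{FM}. Bach \cite{Bach} studies extrapolation of fixed order and obtains improved polynomial rates, and \cite{HCO} treats linear systems. Puiseux expansions underlie the endgames of homotopy continuation \cite{MSW,KKZ}, which use Newton steps. Our weights come from the optimal recovery of bounded analytic functions by Blaschke products \cite{Osi}. Our rule for removing unknown constants is a variant of Lepskii's method \cite{Lep}.
\item Our lower bound uses a resisting oracle \cite{NY}, whose answers are found by a fixed-point argument in the spirit of Debrunner and Flor \cite{DF}. Lower bounds for contractions, such as \cite{PR}, hide a single point and give one logarithm. We hide an entire analytic curve, and control by determinants how much of it each query reveals.
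\end{itemize}

\paragraph{Organization of the paper.}
Section \ref{sec:algo} describes the methods and Section \ref{sec:analysis} analyzes them. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:split} treats structured lower levels, and Section \ref{sec:conc} discusses the limits of the results.

\subsection{Notation and Definitions}

For monotone operator theory we refer to \cite{BC}. We write $\opJ_{\opA}=(\Id+\opA)^{-1}$, and $\NC_{\cS}$ is the normal cone to $\cS$. Holomorphic maps take values in the complexification of the space in question. The order on self-adjoint operators is $\preceq$, and $hh^*$ is the operator $f\mapsto\inner{h,f}h$. The gap functions of \cite{CMS} are
\[
\GapOpt(u)=\sup_{v\in\cS_0}\inner{\opG v,u-v},\qquad \GapFeas(u)=\sup_{y\in\dom(\opM),\,v\in\opM y}\inner{v,u-y}.
\]

Let $\K\in\{\Q,\R\}$. A \emph{restricted analytic function} is a function that is real analytic near a cube $[-1,1]^k$, redefined to be $0$ outside the cube. A \emph{$\K$-term} is a function on some $\R^d$ built from coordinates and real constants by sums, products, restricted analytic functions, and powers $x\mapsto x^a$ with $a\in\K$ (set to $0$ for $x\le0$). A set is \emph{$\K$-definable} if it is a finite Boolean combination of sets $\{f>0\}$ with $f$ a $\K$-term. A map is $\K$-definable if its graph is.

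We use the following theorem, due to van den Dries, Macintyre and Marker \cite{DMM} for $\K=\Q$ and to Miller \cite{Mil} in general:
\begin{quote}
\emph{Projections of $\K$-definable sets are $\K$-definable. The domain of a $\K$-definable function has a finite partition into $\K$-definable sets, on each of which the function agrees with a $\K$-term.}
\end{quote}
The $\Q$-definable sets are the globally subanalytic sets, and they include all semialgebraic sets. An operator is \emph{locally $\K$-definable} if its graph meets every bounded box in a $\K$-definable set.

\section{Outline of the Algorithm}\label{sec:algo}

We allow $n\ge1$ upper levels, and set
\[
\cS_0=\Zer(\opM),\qquad \cS_i=\{u\in\cS_{i-1}:\ \inner{\opG_iu,v-u}\ge0\ \ \forall v\in\cS_{i-1}\},\quad i=1,\dots,n .
\]

\begin{assumption}\label{ass:1}
The data satisfy the following conditions:
\begin{enumerate}
\item $\opM=\opA+\opF$, where $\opA$ is maximally monotone;
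\item $\opF,\opG_1,\dots,\opG_n\colon\cH\to\cH$ are monotone and Lipschitz continuous, and $\opG_n$ is $\mu$-strongly monotone with $\mu>0$;
\item $\cS_{n-1}\ne\varnothing$.
\end{enumerate}
\end{assumption}

Then all the $\cS_i$ are closed and convex, and $\cS_n$ is a single point $\us$. We fix a starting point $w_0\in\cH$. An \emph{oracle call} consists of at most one evaluation of each of $\opF,\opG_1,\dots,\opG_n$ and of one resolvent $\opJ_{\gamma\opA}$.

\begin{remark}\label{rem:mere}
Strong monotonicity of the last level does not restrict the problems that can be solved. If $\opG$ is merely monotone and \eqref{eq:P} has a solution, take $n=2$, $\opG_1=\opG$ and $\opG_2=\Id-w_0$. Then $\us$ is the solution of \eqref{eq:P} nearest to $w_0$.
\end{remark}

For $t\in(0,\infty)^n$, let $\bar u(t)$ be the unique solution of
\begin{equation}\label{eq:aux}\tag{Aux}
0\in\opA u+\Phi_tu,\qquad \Phi_t=\opF+t_1\opG_1+t_1t_2\opG_2+\dots+t_1\cdots t_n\opG_n .
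\end{equation}
A curve of parameters $\tau\mapsto t(\tau)$, $\tau>0$, defines a \emph{path} $U(\tau)=\bar u(t(\tau))$.

\begin{definition}\label{def:reg}
Let $q\ge1$ be an integer and $R>0$. The path $U$ is \emph{$(q,R)$-regular of type $4$}, or H\"older-regular, if
\begin{enumerate}
\item[(i)] $U$ extends holomorphically to $\{\operatorname{Re}\tau>0\}$, and $\norm{U(\tau)-w_0}\le R$ there;
\item[(ii)] $\norm{U(\tau)-\us}\le Re^{-\tau/q}$ for all real $\tau>0$.
\end{enumerate}
It is \emph{$(q,R)$-regular of type $2$}, or Puiseux-regular, if also $U(\tau+2\pi\mathrm iq)=U(\tau)$.
\end{definition}

We denote the type by $p\in\{2,4\}$. It will be the exponent of the logarithm in the complexity.

\begin{remark}
Let $n=1$, $\opG=\opG_1$ and $t(\tau)=re^{-\tau}$, and let $\dom(\opM)$ be bounded. Then (ii) follows from the weak sharpness condition $c\dist(u,\cS_0)^\rho\le\GapFeas(u)$ of \cite{CMS}. Indeed, $-\beta\opG\bar u(\beta)\in\opM\bar u(\beta)$ gives $\GapFeas(\bar u(\beta))=\mathcal O(\beta)$. By \eqref{eq:browder} below, $\mu\norm{\bar u(\beta)-\us}^2\le\norm{\opG\us}\dist(\bar u(\beta),\cS_0)$. So (ii) holds with $q=\lceil2\rho\rceil$ and a suitable $R$.
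\end{remark}

\subsection{Inner Loop and Extrapolation}

We solve \eqref{eq:aux} with Tseng's fixed-point encoding \cite{Tseng},
\begin{equation}\label{eq:tseng}
\mathsf T_{t,\gamma}v=y-\gamma(\Phi_ty-\Phi_tv),\qquad\text{where } y=\opJ_{\gamma\opA}(v-\gamma\Phi_tv).
\end{equation}
For $k\ge1$ and $i=1,\dots,k$, put $\tau_i=1+(i-1)/k$ and $T=2\sqrt{qk}$, and define
\begin{equation}\label{eq:weights}
s_i=\begin{cases}e^{-\tau_i/q}&\text{if }p=2,\\[2pt] \dfrac{T-\tau_i}{T+\tau_i}&\text{if }p=4,\end{cases}
\qquad\quad
\omega_i=(1-s_i^2)\prod_{l\ne i}\frac{s_l(1-s_ls_i)}{s_l-s_i}.
\end{equation}
The $s_i$ are distinct points of $(0,1)$.

\begin{algorithm}[H]
\caption{Function $\mathtt{EXT}_p(t(\cdot),\nu,L,q,k)$}\label{alg:ext}
\begin{algorithmic}
\State $w\gets w_0$
\For{$i=1,\dots,k$}
\State Apply $\mathsf T_{t(\tau_i),1/(2L)}$ to $w_0$ exactly $\lceil30kL/\nu\rceil$ times, and call the result $v$.
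\State $w\gets w+\omega_i(v-w_0)$
\EndFor
\State \textbf{return} $w$
\end{algorithmic}
\end{algorithm}

Only the parameters $t(\tau)$ with $\tau\in[1,2]$ are used, however large $k$ is. If $L\ge\nu$, Algorithm \ref{alg:ext} makes at most $62k^2L/\nu$ oracle calls.

\subsection{Restarting Procedure}

When no constants are known, we run Algorithm \ref{alg:ext} under increasingly cautious guesses. Guess number $j\ge1$ is
\begin{equation}\label{eq:guess}
t^{(j)}_i(\tau)=\exp\big(-j^{\,n-i}(j+\tau)\big),\qquad \nu_j=\tfrac1j\exp\big(-nj^{\,n-1}(j+2)\big),\qquad L_j=j,\qquad q_j=j!\,.
\end{equation}
A less cautious guess may move the current answer only by an amount comparable to the error predicted by the preceding guess.

\begin{algorithm}[H]
\caption{Parameter-free extrapolation of type $p$ with a budget of $N$ oracle calls}\label{alg:free}
\begin{algorithmic}
\State Let $k_j=\big\lfloor\sqrt{2^{-j}N\nu_j/(62L_j)}\big\rfloor$ and $\eps_j=3j\exp\big(-(k_j/q_j)^{2/p}\big)$.
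\State Let $J$ be the largest $j$ with $k_j\ge1$. If there is none, \textbf{return} $w_N=w_0$.
\State $y_J\gets\mathtt{EXT}_p(t^{(J)},\nu_J,L_J,q_J,k_J)$
\For{$j=J-1,\dots,1$}
\State $x_j\gets\mathtt{EXT}_p(t^{(j)},\nu_j,L_j,q_j,k_j)$
\State $y_j\gets$ the projection of $x_j$ onto the closed ball with center $y_{j+1}$ and radius $2\eps_{j+1}$
\EndFor
\State \textbf{return} $w_N=y_1$
\end{algorithmic}
\end{algorithm}

Run $j$ makes at most $2^{-j}N$ oracle calls, so the budget is respected. The number of stored vectors does not depend on $N$.

\section{Convergence Analysis}\label{sec:analysis}

Assumption \ref{ass:1} is in force throughout this section. We first analyze Algorithm \ref{alg:ext} on a regular path. We then show that tame problems have regular paths, and finally combine the two results.

\subsection{Convergence Analysis of Inner Loop and Extrapolation}

The first estimate is standard. We include the proof to fix the constant.

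\begin{lemma}\label{lem:inner}
Let $\Phi_t$ be $\nu$-strongly monotone and $L$-Lipschitz with $0<\nu\le L$, and let $\gamma=1/(2L)$. Then $\norm{\mathsf T_{t,\gamma}v-\bar u(t)}\le e^{-\nu/(6L)}\norm{v-\bar u(t)}$ for all $v\in\cH$.
\end{lemma}
\begin{proof}
Write $v^+=\mathsf T_{t,\gamma}v$ and $u=\bar u(t)$, and let $y$ be as in \eqref{eq:tseng}. Since $(v-v^+)/\gamma\in(\opA+\Phi_t)y$, we have $\inner{v-v^+,y-u}\ge\gamma\nu\norm{y-u}^2$. Also $\norm{v^+-y}\le\frac12\norm{v-y}$. Therefore
\begin{align*}
\norm{v^+-u}^2&=\norm{v-u}^2-2\inner{v-v^+,y-u}-\norm{v-y}^2+\norm{v^+-y}^2\\
&\le\norm{v-u}^2-\tfrac\nu L\norm{y-u}^2-\tfrac34\norm{v-y}^2\le\big(1-\tfrac{3\nu}{8L}\big)\norm{v-u}^2 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:weights}
The weights \eqref{eq:weights} satisfy $\sum_i|\omega_i|\le e^{4k}$. If $f$ is holomorphic on the open unit disc with $\norm f\le R$, then
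\[
\norm[\Big]{f(0)-\sum_{i=1}^k\omega_if(s_i)}\le R\prod_{i=1}^ks_i\le R\exp\big(-(k/q)^{2/p}\big).
\]
\end{lemma}
\begin{proof}
Let $b_l(s)=(s_l-s)/(1-s_ls)$ and $B=\prod_lb_l$. The function $B(0)f(s)/(sB(s))$ has residue $f(0)$ at $0$ and residue $-\omega_if(s_i)$ at $s_i$. Integrate it over $|s|=\varrho$ and let $\varrho\uparrow1$. Since $|B|\to1$ uniformly, the first inequality follows. For the second, use $s_i\le e^{-1/q}$ if $p=2$, and $s_i\le\frac{T-1}{T+1}\le e^{-2/T}$ if $p=4$.

For $l\ne i$, the number $|b_l(s_i)|$ equals
\[
\frac{\sinh(|\tau_i-\tau_l|/2q)}{\sinh((\tau_i+\tau_l)/2q)}\quad\text{if }p=2,\qquad\qquad\frac{|\tau_i-\tau_l|}{\tau_i+\tau_l}\quad\text{if }p=4 .
\]
As $\sinh(2/q)\le4/q$, both are at least $|i-l|/(8k)$. Hence
\[
\sum_i|\omega_i|\le\sum_{i=1}^k\frac{(8k)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(16k)^{k-1}}{(k-1)!}\le(16e)^k\le e^{4k}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:ext}
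Let $U(\tau)=\bar u(t(\tau))$ be $(q,R)$-regular of type $p$. Suppose that $\Phi_{t(\tau)}$ is $\nu$-strongly monotone and $L$-Lipschitz for $\tau\in[1,2]$, with $0<\nu\le L$. Then the output $w$ of Algorithm \ref{alg:ext} satisfies
\[
\norm{w-\us}\le3R\exp\big(-(k/q)^{2/p}\big).
\]
\end{proposition}
\begin{proof}
By Lemma \ref{lem:inner}, the $i$-th inner loop ends within $Re^{-5k}$ of $U(\tau_i)$. So $w$ is within $Re^{-k}$ of $w_0+\sum_i\omega_i(U(\tau_i)-w_0)$.

If $p=2$, periodicity gives $U(\tau)-w_0=f(e^{-\tau/q})$ with $f$ bounded and holomorphic on the punctured disc. The singularity at $0$ is removable, and $f(0)=\us-w_0$ by (ii).

If $p=4$, define $f$ on the disc by $f\big(\frac{T-\tau}{T+\tau}\big)=U(\tau)-w_0$. Then $f(0)=U(T)-w_0$, which by (ii) is within $Re^{-2\sqrt{k/q}}$ of $\us-w_0$.

In both cases $f(s_i)=U(\tau_i)-w_0$ and $\norm f\le R$. Apply Lemma \ref{lem:weights} and add the errors.
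\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $n=1$, and let $L_\opF$ and $L_\opG$ be Lipschitz constants of $\opF$ and $\opG_1$. Suppose that $\tau\mapsto\bar u(re^{-\tau})$ is $(q,R)$-regular of type $p\in\{2,4\}$, and put $\chi=(L_\opF+rL_\opG)/(\mu r)$. For $\eps\in(0,R]$, Algorithm \ref{alg:ext} finds $w$ with $\norm{w-\us}\le\eps$ in at most
\[
460\,\chi\,\big\lceil q\log^{p/2}(3R/\eps)\big\rceil^2=\mathcal O\big(\chi\,q^2\log^p(3R/\eps)\big)
\]
oracle calls.
\end{theorem}
\begin{proof}
Use Proposition \ref{prop:ext} with $\nu=\mu re^{-2}$, $L=L_\opF+rL_\opG$ and $k=\lceil q\log^{p/2}(3R/\eps)\rceil$, and note that $62e^2<460$.
\end{proof}

\subsection{Regularity of Tame Problems}

\begin{assumption}\label{ass:tame}
One of the following holds:
\begin{enumerate}
\item[(a)] $\cH$ is finite-dimensional, and $\opM,\opG_1,\dots,\opG_n$ are locally $\K$-definable;
\item[(b)] $\opM,\opG_1,\dots,\opG_n$ are single-valued and real analytic near $\us$, and the derivative $D\opM(\us)$ is a Fredholm operator. In this case we put $\K=\Q$.
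\end{enumerate}
\end{assumption}

The first step needs no tameness. It iterates a classical argument that goes back to Browder \cite{Bro}.

\begin{lemma}\label{lem:limit}
The iterated strong limit $\lim_{t_n\downarrow0}\cdots\lim_{t_1\downarrow0}\bar u(t)$ exists and equals $\us$.
\end{lemma}
\begin{proof}
Let $\mathsf N$ be maximally monotone with $\cS=\Zer(\mathsf N)\ne\varnothing$, and let $\mathsf R$ be Lipschitz and $\mu'$-strongly monotone with $\mu'>0$. Let $x_\beta$ be the zero of $\mathsf N+\beta\mathsf R$ and $x$ the zero of $\mathsf R+\NC_\cS$. Monotonicity of $\mathsf N$ gives $\inner{\mathsf Rx_\beta,x_\beta-x}\le0$, and so
\begin{equation}\label{eq:browder}
\mu'\norm{x_\beta-x}^2\le\inner{\mathsf Rx,x-x_\beta}.
\end{equation}
Thus $x_\beta$ is bounded and $\beta\mathsf Rx_\beta\to0$ as $\beta\downarrow0$. All weak cluster points of $x_\beta$ therefore lie in $\cS$. The right side of \eqref{eq:browder} then has nonpositive upper limit, so $x_\beta\to x$.

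Now put $\mathsf R_n=\opG_n$, $\mathsf R_i=\opG_i+t_{i+1}\mathsf R_{i+1}$, $\mathsf N_0=\opM$ and $\mathsf N_i=\opG_i+\NC_{\cS_{i-1}}$. Then $\Zer(\mathsf N_i)=\cS_i$, and $\bar u(t)$ is the zero of $\mathsf N_0+t_1\mathsf R_1$. As $t_i\downarrow0$, the zero of $\mathsf N_{i-1}+t_i\mathsf R_i$ converges to the zero of $\mathsf R_i+\NC_{\cS_{i-1}}$. This operator is $\mathsf N_i+t_{i+1}\mathsf R_{i+1}$ if $i<n$, and $\mathsf N_n$ if $i=n$.
\end{proof}

We need to replace the iterated limit by a joint expansion. A \emph{sector} is a set
\[
\Omega_\delta=\{t\in\R^n:\ 0<t_n<\delta,\ \ 0<t_i<t_{i+1}^{1/\delta}\text{ for }i<n\},\qquad 0<\delta<1 .
\]
Sectors shrink as $\delta$ decreases. We order $\K^n$ lexicographically, so that $b>0$ means that the first nonzero coordinate $b_i$ is positive. In that case, for small $\delta$, the monomial $t^b=\prod_lt_l^{b_l}$ satisfies
\[
t^b\le t_i^{\,b_i-\delta\sum_{l>i}|b_l|}\le\delta^{b_i/2}\quad\text{on }\Omega_\delta .
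\]
A function is a \emph{series} if on some sector it equals $H(t^{b^1},\dots,t^{b^d})$, where $H$ is a convergent power series and $b^1,\dots,b^d\in\K^n$ are positive. Its values on $\Omega_\delta$ tend uniformly to its \emph{constant term} $H(0)$ as $\delta\downarrow0$. The next lemma is a version in several variables of the one-variable expansion in \cite{Mil}.

\begin{lemma}\label{lem:series}
Every bounded $\K$-definable function on a sector is a series.
\end{lemma}
\begin{proof}
Call a function \emph{normal} if, on some sector, it is zero or equals $t^a$ times a series with nonzero constant term, where $a\in\K^n$. A normal function has constant sign on a sector. If it is bounded and not zero there, then $a\ge0$. So bounded normal functions are series.

\emph{Step 1: every series is normal.} Let $H(Z)=\sum_\alpha h_\alpha Z^\alpha$, and group the multi-indices by the value of $\alpha\cdot b=\sum_l\alpha_lb^l$. Each group is finite, because $\sum_ib^l_ij^{\,n-i}>0$ for all $l$ when $j$ is large. Delete the groups whose coefficients sum to zero. By absolute convergence, this does not change the function on a small sector. If nothing remains, the function is zero.

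Otherwise, by Dickson's lemma, the remaining multi-indices have finitely many coordinatewise minimal elements. Hence $\alpha\cdot b$ attains a least value $a$ on them. That group contributes $ct^a$ with $c\ne0$. By Dickson's lemma again, the other terms can be written as a finite sum $\sum_mZ^{\alpha^m}H_m(Z)$, with $H_m$ convergent and $\alpha^m\cdot b>a$. The function is then
\[
t^a\Big(c+\sum_mt^{\alpha^m\cdot b-a}H_m(t^{b^1},\dots,t^{b^d})\Big),
\]
which is normal.

\emph{Step 2: every $\K$-term is normal.} Coordinates and constants are normal, and so are products and $\K$-powers of normal functions. In a sum of two normal functions, factor out the monomial with the smaller exponent and apply Step 1. Finally, let $g$ be restricted analytic and let $f_1,\dots,f_k$ be normal. Each $1-f_i^2$ has constant sign on a sector. If one of them is negative, then $g(f_1,\dots,f_k)=0$ there. Otherwise all the $f_i$ are series with constant terms in $[-1,1]$, so $g(f_1,\dots,f_k)$ is a series.

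\emph{Step 3.} By Step 2, a $\K$-definable set either contains a sector or is disjoint from one. So one piece of any finite definable partition of a sector contains a sector. A definable function therefore agrees with a term on a sector and is normal. If it is bounded, it is a series.
\end{proof}

\begin{proposition}\label{prop:tame}
Let Assumption \ref{ass:tame} hold. Then $\bar u$ is an $\cH$-valued series with constant term $\us$. For all large $j$, the path $U_j(\tau)=\bar u(t^{(j)}(\tau))$ is $(j!,j)$-regular of type $4$, and of type $2$ if $\K=\Q$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:limit}, choosing $t_n,t_{n-1},\dots,t_1$ in this order, we see that
\begin{equation}\label{eq:near}
\text{every sector contains points $t$ with $\bar u(t)$ arbitrarily close to $\us$.}
\end{equation}

In case (a), let $f(t)=\bar u(t)$ if $\norm{\bar u(t)-\us}\le1$. Otherwise let $f(t)$ be a fixed point at distance $2$ from $\us$. On $(0,1)^n$ this definition involves only bounded parts of the graphs, so $f$ is bounded and $\K$-definable. By Lemma \ref{lem:series} it is a series, and by \eqref{eq:near} its constant term is $\us$. Hence $\norm{f-\us}<1$ on a small sector, and there $f=\bar u$.

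In case (b) we use a Lyapunov--Schmidt reduction. The operator $\Lambda=D\opM(\us)$ is monotone, so $\ker\Lambda=\ker\Lambda^*$. Let $P$ be the orthogonal projection onto this finite-dimensional space. Since $\Lambda$ is Fredholm, $\Lambda+P$ is invertible. By the analytic implicit function theorem, the equation
\[
(\opA+\Phi_t)u+P(u-\us)=\xi
\]
has a unique solution $u=\Psi(\xi,t)$ near $\us$ for $\xi\in\ker\Lambda$ and $t\in\R^n$ of norm at most some $\eta>0$. We may assume that $\Psi$ is analytic near this set.

If $P(\Psi(\xi,t)-\us)=\xi$ and $t$ has positive coordinates, then $\Psi(\xi,t)=\bar u(t)$ and $\xi=P(\bar u(t)-\us)$. So there is at most one such $\xi$ of norm at most $\eta$. Let $f(t)$ be this $\xi$ if it exists, and a fixed vector of norm $2\eta$ otherwise. Then $f$ is bounded and $\Q$-definable on a sector, hence a series. By local uniqueness, $f(t)=P(\bar u(t)-\us)$ whenever $t$ is small and $\bar u(t)$ is close to $\us$. By \eqref{eq:near}, the constant term of $f$ is $0$. Hence $\bar u(t)=\Psi(f(t),t)$ on a small sector, and this is a series with constant term $\us$.

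In both cases, $\bar u(t)=H(t^{b^1},\dots,t^{b^d})$ on some $\Omega_\delta$ with $H(0)=\us$. For large $j$ the curve $t^{(j)}$ lies in $\Omega_\delta$, and
\[
U_j(\tau)=H\big(e^{-\theta_{1,j}(j+\tau)},\dots,e^{-\theta_{d,j}(j+\tau)}\big),\qquad \theta_{l,j}=\sum_{i=1}^nb^l_i\,j^{\,n-i}.
\]
Each $\theta_{l,j}$ is a polynomial in $j$ with positive leading coefficient. So there is $\theta>0$ with $\theta_{l,j}\ge\theta$ for all $l$ and all large $j$. For large $j$ the formula therefore defines a holomorphic function on $\{\operatorname{Re}\tau>0\}$, and
\[
\norm{U_j(\tau)-\us}\le Ce^{-\theta(j+\operatorname{Re}\tau)}
\]
with $C$ independent of $j$. This gives (i) and (ii) with $q=j!$ and $R=j$. If $\K=\Q$, then all the numbers $j!\,\theta_{l,j}$ are integers for large $j$, which gives periodicity.
\end{proof}

For $n=1$ we have $t^{(j)}(\tau)=e^{-j}e^{-\tau}$. So every tame problem with a strongly monotone upper level satisfies the hypothesis of Theorem \ref{thm:upper} for some $r$, $q$ and $R$.

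\subsection{Total Complexity Analysis}

\begin{theorem}[Tame Hierarchies]\label{thm:tame}
Let Assumptions \ref{ass:1} and \ref{ass:tame} hold. Let $p=4$, or let $p=2$ and $\K=\Q$. There are constants $c,C>0$, depending on the problem and on $w_0$, such that the output of Algorithm \ref{alg:free} satisfies
\[
\norm{w_N-\us}\le C\exp\big(-cN^{1/p}\big)\qquad\text{for all }N\ge1 .
\]
In particular, accuracy $\eps$ is reached with $\mathcal O(\log^p(1/\eps))$ oracle calls.
\end{theorem}
\begin{proof}
Choose $j_0$ so that for all $j\ge j_0$ the conclusion of Proposition \ref{prop:tame} holds, $\mu\ge1/j$, and the Lipschitz constants of $\opF,\opG_1,\dots,\opG_n$ sum to at most $j$. For these $j$ and for $\tau\in[1,2]$, the operator $\Phi_{t^{(j)}(\tau)}$ is $\nu_j$-strongly monotone and $L_j$-Lipschitz.

Let $N$ be so large that $J\ge j_0$, and write $x_J=y_J$. Proposition \ref{prop:ext} gives $\norm{x_j-\us}\le\eps_j$ for $j_0\le j\le J$. The sequence $(\eps_j)$ is nondecreasing, so $\norm{x_j-x_{j+1}}\le2\eps_{j+1}$ for $j_0\le j<J$. By downward induction, $y_{j_0}=x_{j_0}$. Each remaining step moves the answer by at most $2\eps_{j_0}$, so
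\[
\norm{w_N-\us}\le2j_0\eps_{j_0}=6j_0^2\exp\big(-(k_{j_0}/j_0!)^{2/p}\big).
\]
Here $j_0$ does not depend on $N$, and $k_{j_0}\ge c'\sqrt N$ for some $c'>0$. Enlarging $C$ covers the finitely many remaining values of $N$.
\end{proof}

\begin{corollary}\label{cor:gaps}
In the setting of Theorem \ref{thm:tame}, let $\opG=\opG_1$, let $\dom(\opM)$ be bounded, and put $\hat w_N=\opJ_\opA(w_N-\opF w_N)$. Then
\[
|\GapOpt(\hat w_N)|=\mathcal O\big(e^{-cN^{1/p}}\big),\qquad 0\le\GapFeas(\hat w_N)=\mathcal O\big(e^{-cN^{1/p}}\big).
\]
\end{corollary}
\begin{proof}
The map $\opJ_\opA\circ(\Id-\opF)$ is Lipschitz and fixes $\us$, so $\norm{\hat w_N-\us}=\mathcal O(\norm{w_N-\us})$. The function $\GapOpt$ is Lipschitz and vanishes at $\us$, which gives the first claim. Next, $\xi=(w_N-\hat w_N)-(\opF w_N-\opF\hat w_N)$ belongs to $\opM\hat w_N$ and has norm $\mathcal O(\norm{w_N-\us})$. By monotonicity, $0\le\GapFeas(\hat w_N)\le\norm\xi\diam(\dom(\opM))$.
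\end{proof}

\section{Lower Complexity Bounds}\label{sec:lower}

We now show that Theorem \ref{thm:upper} is optimal. We take $n=1$, $\opA=0$, $\opG_1=\Id$ and $w_0=0$, so that $\us$ is the least-norm zero of $\opF$. A \emph{deterministic method} chooses each query point $z_i\in\cH$ as an arbitrary function of the earlier answers. After receiving $\opF(z_i)$, it announces an estimate $w_i$, again an arbitrary function of the answers. It may know $p$, $q$ and $r$.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $p\in\{2,4\}$, let $q\ge1$ be an integer, and let $0<r\le1/12$. Call $\opF$ \emph{admissible} if it is firmly nonexpansive, has a zero, and its path $\tau\mapsto\bar u(re^{-\tau})$ is $(q,2)$-regular of type $p$. Consider the inequality
\begin{equation}\label{eq:lower}
\norm{w_N-\us}\ge\exp\Big(-C\big(rN/q^2\big)^{1/p}-C\log^2(2qN)\Big).
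\end{equation}
\begin{enumerate}
\item[(a)] For every deterministic method on an infinite-dimensional $\cH$, there is an admissible $\opF$ for which \eqref{eq:lower} holds for all $N\ge1$.
\item[(b)] For every $N\ge1$ and every deterministic method on $\R^d$ with $d\ge4N+1$, there is a semialgebraic admissible $\opF$ for which \eqref{eq:lower} holds.
\end{enumerate}
\end{theorem}

Admissible problems satisfy the hypotheses of Theorem \ref{thm:upper} with $R=2$ and $\chi=1+1/r$.

\begin{corollary}\label{cor:tight}
There is an absolute constant $C'$ such that, whenever $\log(1/\eps)\ge C'\log^2(q\chi)$, the dimension-free deterministic oracle complexity of finding a point within distance $\eps$ of $\us$ on admissible problems is $\Theta(\chi\,q^2\log^p(1/\eps))$. The implied constants are absolute.
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Put $\ell=\log(1/\eps)$ and suppose that $N\le c\,q^2\ell^p/r$. For a small absolute $c$, we have $C(rN/q^2)^{1/p}\le\ell/2$. Also $C\log^2(2qN)=\mathcal O(\log^2(q\chi)+\log^2\ell)$, which is less than $\ell/2$ if $C'$ is large. So the right side of \eqref{eq:lower} exceeds $\eps$.
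\end{proof}

The proof of Theorem \ref{thm:lower} has two parts. In Section \ref{ssec:oracle} we hide a curve inside the path. A query that probes the path at parameter $\beta$ will reduce the remaining uncertainty only by a relative amount $\mathcal O(\beta)$. In Section \ref{ssec:curve} we construct an analytic curve whose endpoint remains uncertain after $N$ such reductions.

Throughout, we use the variables
\[
s=e^{-\tau/q}\in[0,1],\qquad \beta(s)=rs^q,\qquad \lambda(s)=\frac{\beta(s)}{1+\beta(s)}\le r .
\]

\subsection{A Resisting Oracle}\label{ssec:oracle}

\begin{lemma}\label{lem:geom}
Let $e_0$ be a unit vector in a Hilbert space. Let $y(s)=(1-s/8)e_0+\tilde h(s)$, where $\tilde h\colon[0,1]\to e_0^\perp$ is $\frac18$-Lipschitz and $\norm{\tilde h}\le\frac18$. Put $v(s)=-\lambda(s)y(s)$. Then
\[
\inner{v(s)-v(s'),y(s)-y(s')}\ge\tfrac1{64}\big(\lambda(s)+\lambda(s')\big)(s-s')^2 .
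\]
\end{lemma}
\begin{proof}
Let $\Delta=s-s'>0$, and mark quantities at $s'$ by a prime. The left side equals
\[
\tfrac12(\lambda-\lambda')\big(\norm{y'}^2-\norm y^2\big)-\tfrac12(\lambda+\lambda')\norm{y-y'}^2 .
\]
We have $\norm{y'}^2-\norm y^2\ge\frac74\cdot\frac\Delta8-\frac14\cdot\frac\Delta8=\frac3{16}\Delta$ and $\norm{y-y'}^2\le\Delta^2/32$. From $\beta-\beta'\ge\beta\Delta$ we get $\lambda-\lambda'\ge\frac{12}{13}\lambda\Delta$. The expression is therefore at least $(\frac{36}{13}-1)\lambda\Delta^2/32\ge\lambda\Delta^2/32$, and $\lambda\ge\lambda'$.
\end{proof}

Let $\cX$ be an auxiliary Hilbert space, and let
\begin{equation}\label{eq:h}
h\colon[0,1]\to\cX\setminus\{0\}\quad\text{be $\tfrac18$-Lipschitz with }\norm h\le\tfrac18 .
\end{equation}
For a bounded self-adjoint operator $Q\succeq\Id$ on $\cX$, define
\[
\sigma_Q(s)^2=\inner{Q^{-1}h(s),h(s)}=\sup_{f\ne0}\frac{\inner{f,h(s)}^2}{\inner{Qf,f}},\qquad \Pi_Q(s)=\frac{h(s)h(s)^*}{\sigma_Q(s)^2}.
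\]
The operator $Q$ will record what the method has learned, and $\sigma_Q(s)$ will be the size of the part of $h(s)$ that is still hidden. The variational formula shows that
\begin{equation}\label{eq:Pi}
\Pi_Q(s)\preceq Q,\qquad\text{and}\qquad Q\preceq cQ'\ \Longrightarrow\ \Pi_Q(s)\preceq c\,\Pi_{Q'}(s).
\end{equation}

\begin{proposition}\label{prop:oracle}
Let $h$ satisfy \eqref{eq:h}, and consider a deterministic method on an infinite-dimensional $\cH$. There are a firmly nonexpansive $\opF$, a unit vector $e_0$, a linear map $P\colon\cX\to e_0^\perp$ of norm at most $1$, operators $Q_i\succeq\Id$, and probability measures $\pi_i$ on $[0,1]$, with the following properties.
\begin{enumerate}
\item[(a)] With $y(s)=(1-s/8)e_0+Ph(s)$, we have $\us=y(0)$, and $\bar u(\beta(s))=y(s)/(1+\beta(s))$ for $s\in(0,1]$.
\item[(b)] $Q_0=\Id$, and for $i\ge1$
\begin{equation}\label{eq:rec}
Q_i\preceq(1+i^{-2})\Big(Q_{i-1}+18\int\lambda(s)\,\Pi_{Q_{i-1}}(s)\,d\pi_i(s)\Big).
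\end{equation}
\item[(c)] $\norm{w_i-\us}\ge\sigma_{Q_i}(0)/(2i)$ for $i\ge1$.
\end{enumerate}
If (b) and (c) are required only for $i\le N$, the same holds for $\cH=\R^d$ with $d\ge4N+1$. If, in addition, $\cX$ is finite-dimensional and $h$ is semialgebraic, then $\opF$ can be chosen semialgebraic.
\end{proposition}

\begin{proof}
\emph{Step 1: the state.} Fix a unit vector $e_0$. We maintain a map $P\colon\cX\to e_0^\perp$ and an operator $\Sigma=Q^{-1}$ with $P^*P+\Sigma=\Id$. Initially $P=0$ and $Q=\Id$. Write $y(s)=(1-s/8)e_0+Ph(s)$ and $\sigma=\sigma_Q$ for the current state. The answer to the query $z_j$ is denoted by $v_j$, and $y_j=z_j-v_j$. For all answered queries $j,j'$ and all $s$, we maintain
\begin{equation}\label{eq:inv}
\inner{v_j-v_{j'},y_j-y_{j'}}\ge0,\qquad \inner{v_j+\lambda(s)y(s),\,y_j-y(s)}\ge\lambda(s)\sigma(s)^2 .
\end{equation}

A unit vector is \emph{fresh} if it is orthogonal to $e_0$, to all queries and estimates so far, and to all fresh vectors chosen earlier. All the vectors $v_j$, $y_j$ and the range of $P$ will lie in the span of these earlier vectors.

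The state changes only through the following \emph{update with data} $(\ell,\varsigma)\in\cX\times(0,\infty)$. Choose a fresh $e$, put $\omega=(\inner{\Sigma\ell,\ell}+\varsigma^2)^{1/2}$, and set
\[
P^+f=Pf+\frac{\inner{\Sigma\ell,f}}{\omega}\,e,\qquad \Sigma^+=\Sigma-\frac{(\Sigma\ell)(\Sigma\ell)^*}{\omega^2},\qquad Q^+=Q+\frac{\ell\ell^*}{\varsigma^2}.
\]
By the Sherman--Morrison formula, $\Sigma^+=(Q^+)^{-1}$. The identity $P^*P+\Sigma=\Id$ is preserved. With $c(s)=\inner{\Sigma\ell,h(s)}/\omega$, we have
\begin{equation}\label{eq:upd}
y^+(s)=y(s)+c(s)e,\qquad \sigma^+(s)^2=\sigma(s)^2-c(s)^2 .
\end{equation}
Both sides of the second inequality in \eqref{eq:inv} decrease by $\lambda(s)c(s)^2$. So an update preserves \eqref{eq:inv} for the queries already answered.

\emph{Step 2: finding an answer.} Let $z_i$ be the next query, and put $g(s)=\Sigma^{1/2}h(s)$, so that $\norm{g(s)}=\sigma(s)$. Let $\mathcal I$ be the disjoint union of $\{1,\dots,i-1\}$ and $[0,1]$. In $\cH\times\cX\times\R$, define
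\[
Y_j=(y_j,0,0),\quad V_j=(v_j,0,0),\qquad Y_s=(y(s),g(s),0),\quad V_s=-\lambda(s)Y_s .
\]
The map $f\mapsto(Pf,\Sigma^{1/2}f)$ is an isometry, so Lemma \ref{lem:geom} applies to $Y_s$. As $g$ is $\frac18$-Lipschitz,
\begin{equation}\label{eq:slack}
\inner{V_s-V_{s'},Y_s-Y_{s'}}\ge\big(\lambda(s)+\lambda(s')\big)\norm{g(s)-g(s')}^2 .
\end{equation}
Together with \eqref{eq:inv}, this shows that the family $(Y_\alpha,V_\alpha)_{\alpha\in\mathcal I}$ is monotone.

Let $\pi$ be a probability measure on $\mathcal I$. Let $\pi^0$ be its restriction to $[0,1]$, and let $m$ be the mass of $\pi^0$. Put
\[
\bar g=\int g\,d\pi^0,\qquad b=\int\lambda g\,d\pi^0,\qquad E=m\int\lambda\sigma^2\,d\pi^0,\qquad \varsigma=\sqrt{E/2}.
\]
By Cauchy--Schwarz, $\norm b^2\le rE\le E/12$. The barycenters have the form $\bar V=\int V_\alpha\,d\pi=(\bar v,-b,0)$ and $\bar Y=\int Y_\alpha\,d\pi=(\bar y,\bar g,0)$. Define
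\[
V(\pi)=(\bar v,-3b,-\varsigma),\qquad Y(\pi)=(z_i-\bar v,3b,\varsigma),\qquad \Theta(\pi,\alpha)=\inner{V(\pi)-V_\alpha,Y(\pi)-Y_\alpha}.
\]
Then
\[
\int\Theta(\pi,\alpha)\,d\pi(\alpha)=\inner{V(\pi)-\bar V,Y(\pi)-\bar Y}+\frac12\iint\inner{V_\alpha-V_{\alpha'},Y_\alpha-Y_{\alpha'}}\,d\pi\,d\pi .
\]
The first term equals $-6\norm b^2+2\inner{b,\bar g}-E/2$. By monotonicity and \eqref{eq:slack}, the second is at least
\[
\iint\lambda(s)\norm{g(s)-g(s')}^2\,d\pi^0(s)\,d\pi^0(s')\ge E-2\inner{b,\bar g}.
\]
Hence $\int\Theta(\pi,\alpha)\,d\pi(\alpha)\ge E/2-6\norm b^2\ge0$ for every $\pi$.

We now use Ky Fan's inequality \cite{Fan}. It states that if $\mathcal C$ is a nonempty compact convex subset of a Hausdorff topological vector space, and $\phi\colon\mathcal C\times\mathcal C\to\R$ is continuous in its first argument, affine in its second, and nonnegative on the diagonal, then $\phi(\pi,\cdot)\ge0$ for some $\pi\in\mathcal C$. Take for $\mathcal C$ the probability measures on $\mathcal I$ with the weak topology, and $\phi(\pi,\pi')=\int\Theta(\pi,\alpha)\,d\pi'(\alpha)$. All integrands are continuous on the compact set $\mathcal I$, so $V(\pi)$ and $Y(\pi)$ depend continuously on $\pi$. We obtain a measure $\pi$ with
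\begin{equation}\label{eq:fan}
\Theta(\pi,\alpha)\ge0\qquad\text{for all }\alpha\in\mathcal I .
\end{equation}

\emph{Step 3: giving the answer.} Suppose first that $E=0$. Then $b=0$ and $\varsigma=0$. We answer $v_i=\bar v$, make no update, and let $\pi_i$ be arbitrary. In this case \eqref{eq:fan} is exactly \eqref{eq:inv} for the new index.

Suppose next that $E>0$. We update with data $\ell=3\int\lambda h\,d\pi^0$ and $\varsigma$, and answer $v_i=\bar v-\omega e$. Here $\omega^2=9\norm b^2+\varsigma^2$ and $\omega c(s)=3\inner{b,g(s)}$. For $j<i$ we get $\inner{v_i-v_j,y_i-y_j}=\Theta(\pi,j)$. By \eqref{eq:upd}, omitting the argument $s$,
\begin{align*}
\inner{v_i+\lambda y^+,y_i-y^+}-\lambda(\sigma^+)^2
&=\inner{\bar v+\lambda y,z_i-\bar v-y}-\omega^2+(1+\lambda)\omega c-\lambda\sigma^2\\
&=\Theta(\pi,s).
\end{align*}
So \eqref{eq:inv} holds for the new index. Put $\pi_i=\pi^0/m$. For $f\in\cX$, Cauchy--Schwarz gives
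\[
\frac{\inner{\ell,f}^2}{\varsigma^2}=\frac{18\big(\int\lambda\inner{h,f}\,d\pi^0\big)^2}{m\int\lambda\sigma^2\,d\pi^0}\le18\int\lambda\,\frac{\inner{h,f}^2}{\sigma^2}\,d\pi_i .
\]
In both cases, the answer increases $Q$ by at most $18\int\lambda\Pi_Q\,d\pi_i$.

\emph{Step 4: moving away from the estimate.} After the method announces $w_i$, we update once more, with data $\ell=h(0)$ and $\varsigma=i\sigma(0)$. Call the resulting operator $Q_i$. This update adds $i^{-2}\Pi_Q(0)\preceq i^{-2}Q$ to the current $Q$, which proves \eqref{eq:rec}. It also gives $y(0)$ the component
\[
\frac{\sigma(0)}{\sqrt{1+i^2}}\ge\frac{\sigma_{Q_i}(0)}{2i}
\]
along a unit vector orthogonal to $w_i$. Later updates do not change this component.

\emph{Step 5: the instance.} The maps $P$ have orthogonal increments and norm at most $1$, so they converge pointwise to a linear map of norm at most $1$. From now on, $P$ and $y(s)$ denote the limits. By \eqref{eq:inv} and Lemma \ref{lem:geom}, the pairs $(y_j,v_j)$ and $(y(s),-\lambda(s)y(s))$ form a monotone set. So $y+v\mapsto y-v$ is well defined and nonexpansive on these pairs. By Kirszbraun's theorem, it extends to a nonexpansive map $\mathsf T\colon\cH\to\cH$.

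Put $\opF=\frac12(\Id-\mathsf T)$. This operator is firmly nonexpansive, and $\opF(y+v)=v$ for each pair. In particular $\opF(z_j)=v_j$, so the method, run on $\opF$, produces the queries and estimates used above. The point $x(s)=(1-\lambda(s))y(s)=y(s)/(1+\beta(s))$ satisfies $\opF x(s)=-\beta(s)x(s)$. Thus $y(0)$ is a zero of $\opF$, and $x(s)=\bar u(\beta(s))$ for $s>0$. Lemma \ref{lem:limit} gives $\us=y(0)$. This proves (a), and (c) follows from Step 4.

Each round uses at most four new dimensions, so $N$ rounds fit in $\R^{4N+1}$. If we stop after $N$ rounds and $h$ is semialgebraic, then the monotone set is semialgebraic. A semialgebraic nonexpansive map from a subset of $\R^d$ to $\R^d$ has a semialgebraic nonexpansive extension to $\R^d$, by a theorem of Aschenbrenner and Fischer \cite{AF}.
\end{proof}

\subsection{A Curve Whose Endpoint Is Hard to Learn}\label{ssec:curve}

Fix an integer $l\ge1$. We construct a block of $h$ that resists $N$ queries whenever $rN\le e^l$. Put
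\[
D=\begin{cases}1&\text{if }p=2,\\ \lceil e^l\rceil&\text{if }p=4,\end{cases}\qquad \bar q=qD,\qquad \vartheta=e^{-1/\bar q},\qquad I_j=18e^{l+1-j}\quad(1\le j\le l).
\]
Note that $1-\vartheta\ge1/(2\bar q)$. Choose an integer $\bar D\ge\bar q\sqrt{I_1}$ so large that $(2\bar q\vartheta^{\bar D})^2e^{I_1}\le1$. With $x=\tau+1$ and $\zeta=e^{-x/\bar q}=\vartheta s^{1/D}$, define
\[
\psi=(1,\zeta^D,\zeta^{D+1},\dots,\zeta^{\bar D}),\qquad \varphi_l=\psi\otimes\dots\otimes\psi\quad(l\text{ factors}).
\]
Omitting the powers $\zeta,\dots,\zeta^{D-1}$ makes $\psi$ Lipschitz in $s$. The $j$-th tensor factor will absorb the queries with $x\in[j,j+1)$.

\begin{lemma}[One Scale]\label{lem:scale}
Let $1\le j\le l$, let $\mathfrak m$ be a finite positive measure on $\{x\in[j,j+1]\}$, and let $W=\Id+\int\psi\psi^*\,d\mathfrak m$. Suppose that $\log\det W\le I_j$. Put $A_j=(j+1)(j+4)\sqrt{I_j}$. Then the first diagonal entry of $W^{-1}$ is at least $1/(5\Gamma_j^2)$, where
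\[
\log\Gamma_j=\begin{cases}A_j/q&\text{if }p=2,\\ 3\sqrt{A_j/q}+A_j/\bar q+(j+1)/q+\log D&\text{if }p=4.\end{cases}
\]
\end{lemma}
\begin{proof}
We construct a polynomial with constant term $1$, in the span of the coordinates of $\psi$, on which the quadratic form $W$ is at most $5\Gamma_j^2$.

\emph{Step 1: a small polynomial.} Let $\xi=e^{-x}=\zeta^{\bar q}$ and $n_0=\lfloor\sqrt{I_j}\rfloor$. The functions $1,\xi,\dots,\xi^{n_0}$ are coordinates of $\psi$. Their Gram matrix $H$ in $L^2(\mathfrak m)$ is a principal submatrix of $W-\Id\succeq0$. Hence $\det(\Id+H)\le\det W\le e^{I_j}$. In particular, both $\det H$ and the mass of $\mathfrak m$ are at most $e^{I_j}$.

The Gram determinant $\det H$ is the product, over $d=0,\dots,n_0$, of the least squared $L^2(\mathfrak m)$-norm of a monic polynomial of degree $d$ in $\xi$. So for some $d\le n_0$ this least value is at most $e^{I_j/(n_0+1)}\le e^{\sqrt{I_j}}$. Moving each root to the nearest point of $[e^{-j-1},e^{-j}]$ does not increase the modulus of the polynomial on that interval. Thus there are $x_1,\dots,x_d\in[j,j+1]$ with
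\[
\int\prod_{a=1}^d(e^{-x}-e^{-x_a})^2\,d\mathfrak m\le e^{\sqrt{I_j}} .
\]

\emph{Step 2: a small Blaschke product.} Let $k=\lceil(j+3)\sqrt{I_j}\rceil$, so that $k(j+1)\le A_j$. Put $x_a=j+\frac12$ for $d<a\le k$. Let $\zeta_a=e^{-x_a/\bar q}$, $b_a(\zeta)=(\zeta_a-\zeta)/(1-\zeta_a\zeta)$ and $B=\prod_{a\le k}b_a$. For $x\in[j,j+1]$,
\[
|b_a|=\frac{\sinh(|x-x_a|/2\bar q)}{\sinh((x+x_a)/2\bar q)}\le\frac{|x-x_a|}{x+x_a}.
\]
This is at most $e^{j+1}|e^{-x}-e^{-x_a}|$ for $a\le d$, and at most $1/e$ for $a>d$. Hence
\[
\int B^2\,d\mathfrak m\le\exp\big(2(j+1)d+\sqrt{I_j}-2(k-d)\big)\le1 .
\]

\emph{Step 3: removing the powers $\zeta,\dots,\zeta^{D-1}$.} Let $g$ be the Taylor polynomial of $1/B$ at $0$ of degree less than $D$. We claim that the absolute values of its coefficients sum to at most $\Gamma_j$.

If $p=2$, then $g=1/B(0)\le e^{k(j+1)/q}\le\Gamma_j$.

If $p=4$, let $Y=\sqrt{A_jq}$ and $\varrho=e^{-(j+1+Y)/\bar q}$. On $|\zeta|\le\varrho$ we have
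\[
\frac1{|b_a|}\le\frac{1-\zeta_a\varrho}{\zeta_a-\varrho}=\frac{\sinh((j+1+Y+x_a)/2\bar q)}{\sinh((j+1+Y-x_a)/2\bar q)}\le\exp\Big(\frac{x_a}{\bar q}\coth\frac Y{2\bar q}\Big)\le\exp\Big((j+1)\Big(\frac1{\bar q}+\frac2Y\Big)\Big),
\]
where we used $(\log\sinh)'=\coth$ and $\coth z\le1+1/z$. By Cauchy's estimates, the sum in question is at most $D\varrho^{-D}\exp(A_j/\bar q+2A_j/Y)=\Gamma_j$. This proves the claim.

The function $f=Bg$ has the form $1+\mathcal O(\zeta^D)$. It satisfies $|f|\le\Gamma_j$ on the closed unit disc, and $\int f^2\,d\mathfrak m\le\Gamma_j^2$.

\emph{Step 4: truncation.} The Taylor polynomial of $f$ of degree $\bar D$ can be written as $\inner{\mathbf f,\psi}$. The real vector $\mathbf f$ has first coordinate $1$, and $\norm{\mathbf f}\le\Gamma_j$ by Parseval's identity. For $|\zeta|\le\vartheta$ the truncation error is at most $2\bar q\vartheta^{\bar D}\Gamma_j$. By the choice of $\bar D$ and the bound on the mass of $\mathfrak m$, its $L^2(\mathfrak m)$-norm is at most $\Gamma_j$. Therefore $\inner{W\mathbf f,\mathbf f}\le\Gamma_j^2+(2\Gamma_j)^2$. By Cauchy--Schwarz, the first diagonal entry of $W^{-1}$ is at least $1/\inner{W\mathbf f,\mathbf f}$.
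\end{proof}

\begin{lemma}[All Scales]\label{lem:tensor}
Suppose that $\cX$ has an orthogonal summand $\cX_l$ on which the component of $h$ is $\eta\varphi_l$, with $\eta>0$. Let $Q_0=\Id$ and $Q_1,\dots,Q_N\succeq\Id$ satisfy \eqref{eq:rec}, and let $rN\le e^l$. Then, with an absolute constant $C$,
\[
\sigma_{Q_N}(0)\ge\eta\exp\big(-C(e^l/q^2)^{1/p}-Cl^2\big).
\]
\end{lemma}
\begin{proof}
A superscript on $\sigma$ or $\Pi$ indicates the curve used in place of $h$. Let $\tilde Q_i$ be the compression of $Q_i$ to $\cX_l$. Restricting the supremum in the definition of $\sigma$ to $\cX_l$ gives $\sigma_{Q_i}\ge\eta\,\sigma^{\varphi_l}_{\tilde Q_i}$. So the compression of $\Pi_{Q_i}$ is at most $\Pi^{\varphi_l}_{\tilde Q_i}$. Hence $(\tilde Q_i)$ satisfies \eqref{eq:rec} for the curve $\varphi_l$.

For $1\le j\le l$, let $\mathcal E_j$ be the set of $s$ with $x\in[j,j+1)$. Then $\lambda\le re^{1-j}$ on $\mathcal E_j$, and $\lambda\le re^{-l}$ outside $\bigcup_j\mathcal E_j$. Define
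\[
W_0^j=\Id,\qquad W_i^j=W_{i-1}^j+\Delta_i^j,\qquad \Delta_i^j=18\int_{\mathcal E_j}\lambda\,\Pi^\psi_{W_{i-1}^j}\,d\pi_i .
\]
Put $W_i=W_i^1\otimes\dots\otimes W_i^l$ and $c_i=\prod_{a=1}^i(1+a^{-2})(1+18re^{-l})$. We prove by induction that
\begin{equation}\label{eq:tensor}
\tilde Q_i\preceq c_iW_i .
\end{equation}
This is clear for $i=0$. The operator $\Pi^{\varphi_l}_{W_{i-1}}(s)$ is the tensor product of the operators $\Pi^\psi_{W_{i-1}^j}(s)$, and by \eqref{eq:Pi} the $j$-th of these is at most $W_{i-1}^j$. On $\mathcal E_j$ we use this bound for all factors except the $j$-th. Outside $\bigcup_j\mathcal E_j$ we use it for all factors. This gives
\begin{align*}
W_{i-1}+18\int\lambda\,\Pi^{\varphi_l}_{W_{i-1}}\,d\pi_i
&\preceq(1+18re^{-l})W_{i-1}+\sum_{j=1}^lW_{i-1}^1\otimes\dots\otimes\Delta_i^j\otimes\dots\otimes W_{i-1}^l\\
&\preceq(1+18re^{-l})W_i .
\end{align*}
Combining this with \eqref{eq:rec} and \eqref{eq:Pi} proves \eqref{eq:tensor}. Since $rN\le e^l$, we have $c_N\le e^{20}$.

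Next, $\operatorname{tr}(W^{-1}\Pi^\psi_W(s))=1$ for every $W\succeq\Id$. By concavity of $\log\det$,
\[
\log\det W_N^j\le\sum_{i=1}^N\operatorname{tr}\big((W_{i-1}^j)^{-1}\Delta_i^j\big)\le18rNe^{1-j}\le I_j .
\]
So Lemma \ref{lem:scale} applies to each $W_N^j$. At $s=0$ the vector $\psi$ is the first basis vector. Hence \eqref{eq:tensor} gives
\[
\sigma_{Q_N}(0)^2\ge\eta^2e^{-20}\prod_{j=1}^l\frac1{5\Gamma_j^2}.
\]
Finally, $A_j=\mathcal O(j^2e^{(l-j)/2})$, so $\sum_jA_j=\mathcal O(e^{l/2})$ and $\sum_j\sqrt{A_j}=\mathcal O(e^{l/4})$. Therefore $\sum_j\log\Gamma_j$ is $\mathcal O(e^{l/2}/q)$ if $p=2$, and $\mathcal O(e^{l/4}/\sqrt q+l^2)$ if $p=4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

One coordinate of $\varphi_l$ equals $1$. Every other coordinate has the form $\vartheta^as^{a/D}$ with $a\ge D$. Put $\Lambda_l=l(2\bar q)^{l+1}$, where $\bar q$ is the value belonging to $l$. Summing geometric series shows that $\varphi_l$ is $\Lambda_l$-Lipschitz in $s\in[0,1]$. It also shows that, as a function of $\tau$, $\varphi_l$ is holomorphic and bounded by $\Lambda_l$ on $\{\operatorname{Re}\tau>0\}$. If $p=2$, it has period $2\pi\mathrm iq$.

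Let $\eta_l=2^{-l}/(8\Lambda_l)$ and $l(N)=\max\{1,\lceil\log(rN)\rceil\}$. For part (a), take the orthogonal sum $h=(\eta_l\varphi_l)_{l\ge1}$. For part (b), take the single block $h=\eta_l\varphi_l$ with $l=l(N)$, which is finite-dimensional and semialgebraic. In both cases $h$ satisfies \eqref{eq:h}, and it is holomorphic in $\tau$ with norm at most $\frac18$ on the half-plane.

Let $\opF$ be given by Proposition \ref{prop:oracle}. Its path is
\[
U(\tau)=\frac{(1-\frac18e^{-\tau/q})e_0+Ph}{1+re^{-\tau}} .
\]
This function is holomorphic on the half-plane, with norm at most $\frac54\cdot\frac{12}{11}<2$. It has period $2\pi\mathrm iq$ if $p=2$. For real $\tau$, we have $\norm{U(\tau)-\us}\le\frac14s+\frac54\beta(s)\le e^{-\tau/q}$. So $\opF$ is admissible.

Now let $l=l(N)$. Proposition \ref{prop:oracle}(c) and Lemma \ref{lem:tensor} give
\[
\norm{w_N-\us}\ge\frac{\eta_l}{2N}\exp\big(-C(e^l/q^2)^{1/p}-Cl^2\big).
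\]
We have $e^l\le e(1+rN)$ and $l=\mathcal O(\log(2N))$. Moreover $\log(1/\eta_l)=\mathcal O(l^2+l\log(2q))=\mathcal O(\log^2(2qN))$. This proves \eqref{eq:lower}. \qed

\section{Relevant Splitting Methods}\label{sec:split}

Consider a lower level of the form
\[
\opM=\opA+\opF+\sum_{a=1}^mK_a^*\opB_aK_a ,
\]
where the $K_a$ are linear maps between Euclidean spaces, $\opA$ and the $\opB_a$ are maximally monotone, and $\opF$ is monotone and Lipschitz. The three-operator problem of \cite{CMS} is the case $m=1$, $K_1=\Id$. There, $\opB_1$ has to be Lipschitz for the inner loop to contract. We can drop this condition because Theorem \ref{thm:tame} allows merely monotone upper levels and unbounded solution sets.

\begin{corollary}\label{cor:split}
Let $\opG$ be monotone and Lipschitz, let $\opA,\opB_a,\opF,\opG$ be locally $\K$-definable, and suppose that \eqref{eq:P} has a solution. Let $p=4$, or let $p=2$ and $\K=\Q$. There is a parameter-free method that uses at most $N$ evaluations of each of $\opF$, $\opG$, $K_a$, $K_a^*$ and of the separate resolvents of $\opA$ and $\opB_a$, and whose output is within $C\exp(-cN^{1/p})$ of one fixed solution of \eqref{eq:P}. The sum $\opM$ need not be maximally monotone.
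\end{corollary}
\begin{proof}
We use the primal--dual lifting of \cite{CP}. On pairs $(u,y)$ with $y=(y_1,\dots,y_m)$, define
\[
\tilde\opA=\opA\times\opB_1^{-1}\times\dots\times\opB_m^{-1},\qquad
\tilde\opF(u,y)=\Big(\opF u+\sum_aK_a^*y_a,\,-K_1u,\dots,-K_mu\Big),
\]
together with $\tilde\opG_1(u,y)=(\opG u,0)$ and $\tilde\opG_2=\Id$. The operator $\tilde\opA$ is maximally monotone, and $\tilde\opF$ is monotone and Lipschitz. The resolvent of $\tilde\opA$ is computed blockwise by Moreau's identity.

The set $\tilde\cS_0=\Zer(\tilde\opA+\tilde\opF)$ projects exactly onto $\cS_0$. Hence $\tilde\cS_1$ consists of the pairs in $\tilde\cS_0$ whose first component solves \eqref{eq:P}, and it is nonempty. The lifted data satisfy Assumptions \ref{ass:1} and \ref{ass:tame}(a) with $n=2$. Apply Theorem \ref{thm:tame} and take first components.
\end{proof}

In particular, all three problems of Example \ref{ex:semi} are solved to distance $\eps$ with $\mathcal O(\log^2(1/\eps))$ splitting steps.

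\section{Conclusion}\label{sec:conc}

The polynomial rates of regularization methods come from following the Tikhonov path toward its endpoint. When the path is regular, the endpoint can be recovered from a fixed part of the path. The cost is $\Theta(\chi q^2\log^4(1/\eps))$ in general, and $\Theta(\chi q^2\log^2(1/\eps))$ when the exponents of the path lie on a known lattice. Tame hierarchies of any depth have such paths.

The results have three limitations. First, the constants in Theorem \ref{thm:tame} depend on the instance, and the cautious guesses \eqref{eq:guess} make them extremely large. We make no claim about practical performance. Second, the auxiliary problems are solved to $\mathcal O(q\log^{p/2}(1/\eps))$ digits, so the methods are not suited to noisy oracles. Third, the lower bounds concern deterministic methods in dimension proportional to the number of queries, or larger. They do not exclude faster convergence in a fixed dimension, for instance by cutting planes. We leave open whether they hold for randomized methods, and what the optimal complexity is when the lower level is the gradient of a convex function.

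\end{document}
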